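# Double Auctions: Parallel Replay and Automated Checkers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated checkers audit an exchange by replaying its orders and comparing the result with the reported trades. For continuous double auctions with price-time priority, this replay is commonly regarded as inherently sequential. We show that the answer depends on the number $b$ of bits in a quantity. With $n$ orders and $b=n^{\delta}$, for any fixed $\delta>0$, deciding the traded volume is P-complete, even for plain limit orders. In contrast, any $n$ buy, sell and delete instructions can be replayed in space $b^2\,2^{O(\sqrt{\log n\log\log n})}$, and, for every fixed $\varepsilon>0$, by circuits of depth $O(b^2n^{\varepsilon})$ and quasi-polynomial size. So for $b=n^{o(1)}$ the problem is not P-complete unless all of P can be decided in subpolynomial space. Allowing fill-or-kill orders makes it P-complete with quantities at most 16. Finally, checking the total traded quantity of each order is P-complete for long quantities, whereas checking a log that names the counterparties is always in $\mathsf{TC}^0$.

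## 1 Introduction

A regulator who holds the orders and trades of an exchange needs to decide whether the matching rules were followed. Garg, Raja, Sarswat and Singh [6] solve this problem for call auctions: they run a verified matching program and compare the total traded quantity of each order with the exchange's record. Garg and Sarswat [7, 8] build checkers for continuous double auctions, again by replaying the orders.

The replay of a continuous auction handles one instruction after another. In this paper we ask whether that is necessary, either for computing the trades or for checking them. We begin with a short description of the two kinds of auction.

### 1.1 Overview of Call and Continuous Auctions

In a *call auction*, orders are collected and then matched together at one price. Once the volume is known, priority determines how much each order trades.

In a *continuous auction*, each order is matched on arrival against the orders waiting on the other side, and its remainder waits in turn. Every trade changes what later orders will find. The question is whether these dependencies can be bypassed when the whole list of instructions is given in advance.

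We consider three decision problems for such a list.

- **Volume:** Is the total traded quantity at least a given number?
- **Totals:** Is a given list of traded quantities, one for each order, correct?
- **Log:** Is a given list of traded quantities, one for each bid-ask pair, correct?

### 1.2 Our Contributions

Throughout, $n$ is the number of instructions, quantities have at most $b$ bits, and no number in the input has more than $n$ bits.

- **P-completeness.** A single order book can evaluate any Boolean circuit using only limit orders, provided that the quantities are long.

  **Theorem 1 (Long quantities).** *Volume and Totals are P-complete under logspace reductions. For every fixed $\delta>0$, this holds even when $b\le n^{\delta}$ and there are no delete instructions.*

- **Fill-or-kill orders.** Such an order trades its entire quantity on arrival if that is possible, and is discarded otherwise. With these orders, small quantities suffice.

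  **Theorem 2 (Fill-or-kill).** *If fill-or-kill bids are allowed, Volume is P-complete even when all quantities are at most $16$.*

- **Parallel replay.** Our main result shows that, without fill-or-kill orders, the depth needed for replay is governed by the length of the quantities. The number of price levels and the number of deletions are unrestricted.

  **Theorem 3 (Replay).** *The matching produced by $n$ buy, sell and delete instructions can be computed*

  *(a) for every fixed $0<\varepsilon\le1$, by uniform circuits of depth $O(b^2n^{\varepsilon})$ and size $2^{(\log n)^{O(1/\varepsilon)}}$;*

  *(b) deterministically in space $b^2\,2^{O(\sqrt{\log n\log\log n})}$.*

  Composing (b) with a logspace reduction shows that, for $b=n^{o(1)}$, neither Volume nor Totals is P-complete unless every problem in P can be decided in subpolynomial space. In this sense the bound on $b$ in Theorem 1 is best possible.

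- **Checkers.** A checker can avoid the replay if the log records who traded with whom.

  **Theorem 4 (Checking).** *For buy, sell and delete instructions, Log is in uniform $\mathsf{TC}^0$. So is Totals for call auctions.*

Theorem 3 is not a practical algorithm, as its circuits have quasi-polynomial size. We do not know whether replay with small quantities is in NC. Our proofs have not been formalized in a proof assistant.

### 1.3 Related Work

We use the model of Garg and Sarswat [7], who prove that three natural properties determine the output of a continuous auction. They later give an $O(n\log n)$ implementation and a matching lower bound from sorting [8]. They study the sequential complexity of call auctions in [9]. Theorem 4 is a simple parallel reading of the uniqueness theorems in [6, 7].

Work on matching engines treats price-time priority as serial [19], and SPEEDEX [15] obtains parallelism by trading in batches. Weinberger [16] obtains Turing completeness from several order books driven by a routing engine. Our reductions use one book and a list of orders fixed in advance. We know of no earlier P-completeness theorem or subpolynomial-space algorithm for this problem. The general simulation of Williams [17] uses space about the square root of the running time, which here is at least $\sqrt n$.

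The dynamics of an order book resemble comparator circuits [3, 13], for which no subpolynomial-space evaluation is known to us. Our method gives one when all comparators join adjacent wires (Section 6.3). Planar monotone Boolean circuits can be evaluated in NC [18], but the wires that arise here carry integers.

Several ingredients are borrowed. Lemma 2 is a variant of the theorem of Helmbold and Mayr [11] that list scheduling on two processors is P-complete. Storing a number together with its negative, to get around monotonicity, is an idea used by Rosenbloom [14]. Theorem 2 uses a crossover in the manner of Goldschlager [10]. Our algorithm uses bit scaling [5] and planar separators [12], and it solves time segments from guessed states, as parallel-in-time numerical methods do. The main new ingredient is the decomposition in Lemma 7.

### Organization of the Paper

Section 2 contains the definitions, and Section 3 proves Theorems 1 and 2. Section 4 rewrites an auction as a program that moves quantity along a line. Section 5 shows how to repair an approximate run of such a program, and Section 6 uses this to prove Theorem 3. Section 7 treats checkers.

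## 2 Preliminaries

### 2.1 Orders and Matchings

An *order* $\omega$ is a bid or an ask. It has a unique id, a price, and a positive integer quantity $\mathsf{qty}(\omega)$. A bid and an ask are *tradable* if the bid's price is at least the ask's. For orders on the same side, $\omega\succ\omega'$ means that $\omega$ is *more competitive*: it has a better price (higher for bids, lower for asks), or the same price and an earlier arrival.

The auction maintains a set of *resident* orders, initially empty. A buy instruction submits a bid. The bid trades as much as possible with the tradable resident asks, most competitive first, and any remainder becomes resident. A sell instruction is symmetric. A delete instruction removes the named order if it is resident. No resident bid is ever tradable with a resident ask.

The *matching* records the quantity traded between each bid and each ask. Its *volume* is the sum of these quantities. Market orders and immediate-or-cancel orders can be expressed with the three instructions [7].

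### 2.2 Notation and Computation

We write $z^+=\max(z,0)$ and $\mathsf{clamp}(z,\lambda,\mu)=\min(\max(z,\lambda),\mu)$. The $i$th unit vector is $e_i$. For $x\in\mathbb Z^L$ we use two norms:
$$\|x\|=\sum_i|x_i|,\qquad \|x\|_I=\max_{p\le q}\Big|\sum_{i=p}^q x_i\Big|.$$
We call the second the *interval norm*.

Except in $\mathsf{TC}^0$, circuits have bounded fan-in. They are *uniform* if they can be constructed in space logarithmic in their size. Uniform circuits of depth $d$ and size $S$ can be evaluated in space $O(d+\log S)$ [1]. Comparison and iterated addition are in uniform $\mathsf{TC}^0$ [2].

## 3 P-Completeness

### 3.1 The Order Book as a Memory

Fix a positive integer $H$. The book *stores* $x\in\mathbb Z^L$ if the resident orders are asks at prices $1,\dots,L$, with total quantity $H+x_p$ at price $p$.

**Lemma 1.** *Each of the following operations is performed by a list of $O(L)$ orders that does not depend on $x$. We assume that $|c|$, and the absolute values of all entries before and after the operation, are less than $H/2$.*

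*(a) Add $c$ to $x_p$.*

*(b) Move $(x_p-c)^+$ from $x_p$ to $x_{p+1}$.*

*(c) Move $\min(x_p-c,0)$ from $x_p$ to $x_{p+1}$.*

*(d) For $x_p\ge0$ and $c>0$, subtract $c$ from $x_p$ if $x_p\ge c$.*

*Only (d) uses a fill-or-kill bid.*

*Proof.* First buy $2H$ at prices $1,\dots,p-1$, in this order. Each such price $i$ now holds a bid of quantity $H-x_i$. Let $s$ be the resident ask quantity minus the resident bid quantity at price $p$. There are only bids below $p$ and only asks above it, so an order at price $p$ just changes $s$ by its signed quantity. This gives (a). Put $z=x_p-c$.

For (b), buy $H+c$ at $p$, so that $s=z$. Sell $H$ at $p+1$, and then buy $H$ at $p+1$. This bid takes $z^+$ at price $p$ and $H-z^+$ at price $p+1$. Finally sell $H+c$ at $p$.

For (c), change $s$ to $H+z$ and buy $H$ at $p+1$. This bid takes $H+\min(z,0)$ at price $p$ and the rest at price $p+1$. Finally sell $H+c$ at $p$.

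For (d), buy $H$, submit a fill-or-kill bid for $c$, and sell $H$, all at price $p$.

In each case, finish by selling $2H$ at prices $p-1,\dots,1$, in this order. This restores the lower prices. ∎

### 3.2 Folding

The *fold* at $f$ is the map $\rho_f(u)=u-2(u-f)^+$. We reduce from the P-complete problem of evaluating a circuit of NOR gates $1,\dots,g$ (see [4]). Each gate has at most two inputs, which are distinct earlier gates. A gate without inputs is true. Let $v\in\{0,1\}$ be the value of gate $g$.

**Lemma 2.** *In logarithmic space one can compute integers $u_0,f_1,\dots,f_r\in[0,6\cdot8^g]$, with $r=4g$, such that the sequence $u_j=\rho_{f_j}(u_{j-1})$ stays in $[0,u_0]$ and ends with $u_r=2v$.*

*Proof.* Let $0<f'<f$. Folding at $f$ and then at $f'$ fixes every $u\le f'$. It sends every $u\in[f,2f-f']$ to $u-2(f-f')$, through a positive intermediate value.

Add a gate $g+1$ whose only input is $g$, and put $W_i=2\cdot8^{g+1-i}$. Before gate $j$ is processed, the current number will be $\sum_{i\ge j}a_iW_i$. Here $a_i$ counts the inputs of gate $i$, omitting the false gates of index less than $j$. The case $j=1$ defines $u_0$.

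Write this number as $a_jW+R$ with $W=W_j$. Then $a_j$ is the number of true inputs of gate $j$. Let $d$ be the sum of $W_i$ over the gates $i$ that read gate $j$. We have $d\le R\le W/2$.

Fold at $2W$ and then at $3W/2$. The number becomes $\min(a_j,1)W+R$. Next fold at $W+d/2$ and then at $W/2$. The result is $R$ if gate $j$ is true and $R-d$ if it is false, which maintains the invariant. After gate $g$, the number is $vW_{g+1}=2v$. Folds never increase a number, so the range is as claimed. ∎

### 3.3 The Reductions

Operations (a)–(c) are monotone, but a fold is not. We therefore store many copies of $u$ with alternating signs, and give up two copies for each fold.

*Proof of Theorem 1.* Both problems are in P. For hardness, take the numbers of Lemma 2, and let $H=16\cdot8^g$ and $L=2r$. Submit asks that store $x_p=(-1)^pu_0$.

Before round $j$, for $j=1,\dots,r$, we will have
$$x_p=(-1)^pu_{j-1}\qquad\text{for } j\le p\le 2r+1-j.$$
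Put $w_j=(u_{j-1}-f_j)^+$. For $p=2r-j$ down to $j$, move $(-1)^pw_j$ from $x_p$ to $x_{p+1}$. For even $p$ this is operation (b) with $c=f_j$. For odd $p$ it is operation (c) with $c=-f_j$. Each entry with $j<p\le2r-j$ becomes
$$(-1)^pu_{j-1}-(-1)^pw_j+(-1)^{p-1}w_j=(-1)^pu_j,$$
as required. No entry ever exceeds $u_0$ in absolute value.

Since $r$ is even, each half of $x$ initially sums to zero, and round $j$ moves $w_j$ from the lower half to the upper half. The total moved is $(u_0-u_r)/2$. Now buy $2H$ at prices $1,\dots,r$. The resident asks and the resident bids then each have total quantity
$$A=rH+u_0/2-v.$$
The volume is the total quantity of all submitted asks minus $A$. It therefore determines $v$, and Volume is P-hard.

For Totals, put $G=2rH>A$ and append four orders: buy $G$ at price $2r$, sell $2G$ at price $2r$, sell $G$ at price $1$, and buy $2G$ at price $1$. The second and fourth of these each trade $G-A$. Every other order in the whole list trades completely. The totals computed from the guess $v=1$ are thus correct exactly when $v=1$.

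Quantities have $O(g)$ bits. To obtain $b\le n^\delta$, prefix the list with polynomially many pairs of unit orders that trade with each other. ∎

*Proof of Theorem 2.* Take $H=8$, so that Lemma 1 uses quantities at most $16$. We keep a list of bits in consecutive entries, with zeros elsewhere. Operation (b) with $c=0$ shifts a bit to the right, so we can open and close gaps in the list. It can also add two neighboring bits. The following operations are then available.

- *Negation:* add $1$ and apply (d) with $c=2$.
- *Copying:* negate, add $2$, and apply (d) with $c=3$. This doubles the original bit. Split it into an empty neighbor by (b) with $c=1$.
- *AND and XOR:* add the two bits and apply (d) with $c=1$ or $c=2$, respectively.
- *Discarding:* apply (d) with $c=1$.

Copying and XOR exchange two neighbors:
$$(x,y)\to(x,x,y,y)\to(x,x\oplus y,y)\to(x,x\oplus y,x\oplus y,y)\to(y,x).$$
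We can thus evaluate any circuit gate by gate with polynomially many entries and orders, and the orders can be listed in logarithmic space. Keep only the negated output $1-v$. The resident asks then total $LH+1-v$, so the volume determines $v$. ∎

## 4 Transfer Programs

A *state* is a vector in $\mathbb Z^L$, whose coordinates we call *cells*. A *program* $\Pi$ consists of a start state $X_0$ and steps $F_1,\dots,F_T$ of two kinds:
$$\begin{aligned}
\text{transfer:}\quad&F(x)=x+\mathsf{clamp}(x_i,\lambda,\mu)(e_j-e_i)+\xi,\qquad j=i\pm1,\\
\text{drain:}\quad&F(x)=x-\mathsf{clamp}(x_i,\lambda,\mu)\,e_i+\xi.
\end{aligned}$$
Each step has its own cells, integers $\lambda\le\mu$, and *offset* $\xi\in\mathbb Z^L$. The *trajectory* of $\Pi$ is the sequence $X_t=F_t(X_{t-1})$. The *slack* of $\Pi$ is the sum of $\mu-\lambda$ over its drains.

**Lemma 3.** *Computing the matching reduces, by uniform circuits of polynomial size and polylogarithmic depth, to computing the trajectory of a program with $L\le n$, $T\le n^2$, and numbers of absolute value at most $2^b$.*

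*Proof.* Give each order a cell, and sort the cells by price. At equal prices, put the asks first, earliest first, and then the bids, latest first. A bid is tradable with precisely the asks to its left. More competitive asks lie further left, and more competitive bids further right.

Between instructions, a cell will hold the remaining quantity of its order if that is a resident ask, the negative of it for a resident bid, and zero otherwise.

For a bid of quantity $q$ in cell $r$, add $-q$ to cell $1$ by an offset. Then transfer from $i$ to $i+1$, for $i=1,\dots,r-1$, with $(\lambda,\mu)=(-q,0)$. We claim that the amount entering each cell is $-c$, where $c$ is the part of the bid that is still unfilled.

If the cell held $s\ge0$, it keeps $(s-c)^+$ and passes on $-(c-s)^+$, as the auction prescribes. If it held $s<0$, then no resident ask lies to its left. Hence $c=q$, and the cell keeps $s$ and passes on $-q$. This proves the claim, and the remainder of the bid ends in cell $r$.

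Asks are symmetric. A deletion is a drain with $(\lambda,\mu)=(-2^b,2^b)$. The trades of an incoming order are read from the changes in the other cells. ∎

**Lemma 4.** *Let $F$ be a step, and let $x,y$ be states.*

*(a) If $x\le y$ coordinatewise, then $F(x)\le F(y)$.*

*(b) $\|F(x)-F(y)\|\le\|x-y\|$.*

*(c) A transfer does not increase $\|x-y\|_I$, and a drain increases it by at most $\mu-\lambda$.*

*Proof.* Put $\delta=x-y$ and $\theta=\mathsf{clamp}(x_i,\lambda,\mu)-\mathsf{clamp}(y_i,\lambda,\mu)$. Then $\theta$ lies between $0$ and $\delta_i$, and $|\theta|\le\mu-\lambda$. The step removes $\theta$ from $\delta_i$, and a transfer adds it to $\delta_j$. This gives (a), (b), and the claim for drains.

The interval norm is the difference between the largest and smallest prefix sums, including the empty one. A transfer changes only one prefix sum of $\delta$, and its new value lies between two old prefix sums. ∎

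Fix an integer $k\le n$ that exceeds a sufficiently large constant. A vector is *sparse* if it has at most $k$ nonzero entries.

**Lemma 5.** *For every $x\in\mathbb Z^L$ there is a sparse $\gamma\in\mathbb Z^L$ with $\|\gamma\|\le\|x\|$ and $\|x-\gamma\|_I\le2\|x\|/k$.*

*Proof.* Scan $x$ from left to right, keeping a running sum. Whenever its absolute value exceeds $\|x\|/k$, write the sum into the current cell of $\gamma$ and reset it to zero. This happens fewer than $k$ times. All prefix sums of $x-\gamma$ have absolute value at most $\|x\|/k$. ∎

We will reduce three tasks to one another. Each asks for the trajectory $X$ of a given program, under a promise.

- $\mathsf{Solve}(m)$: we are also given a *hint* $Z_0,\dots,Z_T$ of states with $\|X_t-Z_t\|\le m$ for all $t$.
- $\mathsf{Solve}_0(m)$: the same, for a program of slack zero.
- $\mathsf{Run}(c)$: there is no hint, but the slack is at most $c$.

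The parameters $L,T,m,c$ will always be $n^{O(1)}$. A *round* consists of $n^{O(k^2)}$ parallel calls. The promise may fail for some of them, so we check every answer against all steps of its program, in parallel, and discard it if it is wrong. The work between rounds consists of these checks, sums, comparisons, and selection among the answers. It takes size $n^{O(k^2)}$ and depth $k^2(\log n)^{O(1)}$.

## 5 The Stitch Procedure

Let $Y_0,\dots,Y_T$ be any sequence of states with $Y_0=X_0$. Its *jumps* are $J_t=Y_t-F_t(Y_{t-1})$. We call $Y$ an *$m$-sketch* for $\Pi$ if at most $k$ jumps are nonzero, and
$$\sum_t\|J_t\|\le m,\qquad \|X_t-Y_t\|_I\le m/k\quad\text{for all }t.$$
A sketch may still be at distance $m$ from $X$ in the norm $\|\cdot\|$. Nevertheless, it can be repaired by calls whose hints are much closer. Below, $C$ and $C_0$ are absolute constants.

**Lemma 6.** *Given $\Pi$ and an $m$-sketch, the trajectory of $\Pi$ can be computed with $O(\log k)$ rounds of calls to $\mathsf{Solve}(Cm/\sqrt k)$. The programs in these calls differ from $\Pi$ only in their offsets.*

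Write each $-J_t$ as a sum of $\|J_t\|$ signed unit vectors, called *units*. List all units by step, and within a step by cell. For a set $K$ of units, change the offset of each step $t$ by adding $J_t$ and the units of $K$ that belong to step $t$. Let $X^K$ be the resulting trajectory. The empty set gives $Y$, and the set of all units gives $X$. Call $K$ *simple* if it is a union of at most $C_0k^2$ intervals of the list.

**Lemma 7 (Decomposition).** *If $Y$ is an $m$-sketch, there is a binary tree of depth $O(\log k)$, labeled by simple sets and with the set of all units at its root, such that for all $t$:*

*(a) $\|X^K_t-Y_t\|\le Cm/\sqrt k$ at every leaf $K$;*

*(b) $\|X^K_t-(X^{K_1}_t+X^{K_2}_t-Y_t)\|\le Cm/\sqrt k$ at every node $K$ with children $K_1,K_2$.*

We first deduce Lemma 6. The procedure does not need to find the tree.

*Proof of Lemma 6.* There are $n^{O(k^2)}$ simple sets. The procedure $\mathsf{Stitch}$ first tries to compute $X^K$ for every simple $K$, with hint $Y$. In each later round it tries every simple $K$ with every hint $X^{K_1}+X^{K_2}-Y$ formed from trajectories already found. By induction, round $h+1$ finds the trajectories of all nodes of height $h$ in the tree of Lemma 7. ∎

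*Proof of Lemma 7.* If $m<k$, then $X=Y$, and a single node suffices. Otherwise put $D=\lceil3m/k\rceil=O(m/k)$. We cut the history of $X-Y$ into $O(k)$ small pieces and show that they interact along a planar graph.

**Step 1: A word of signs.** Represent $\delta_t=X_t-Y_t$ by placing $|\delta_t(i)|$ letters in cell $i$, each equal to the sign of $\delta_t(i)$. Reading from left to right gives a word over $\{+,-\}$, initially empty. With $\theta$ as in Lemma 4, we pass from $\delta_{t-1}$ to $\delta_t$ one letter at a time.

- In a transfer, $|\theta|$ letters move from cell $i$ to cell $j$, nearest first. A move leaves the word unchanged unless cell $j$ holds the opposite sign. In that case the moving letter and its neighbor *cancel*.
- In a drain, $|\theta|$ letters of cell $i$ are deleted.
- Afterwards, the units of step $t$ are applied in order. A unit deletes the leftmost letter of its cell if that letter has the opposite sign. Otherwise it inserts a letter at the right end of the cell.

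An *event* is an insertion, a deletion, or a cancellation. There are at most $m$ insertions, and hence at most $2m$ events.

At every moment, each segment of the word has a signed sum of absolute value at most $D$. Indeed, during a transfer the interval norm stays at most $m/k$. A drain changes one entry by at most $m/k$, so the norm stays at most $2m/k$. While units are applied, the vector consists of a prefix of $\delta_t$ and a suffix of the preceding vector, with one entry between its two values. Its norm is therefore at most $3m/k$. Finally, every prefix sum of the word lies between two prefix sums of the vector.

**Step 2: Chunks.** We keep the word divided into consecutive *chunks*, starting with one empty chunk. An inserted letter joins the chunk of its right neighbor, or the last chunk if it has none.

Once $D$ events have touched a chunk, we *rebuild* it. We merge it with a neighboring chunk, if there is one, and cut the result into new chunks with lengths in $[8D,16D)$. If the result has fewer than $8D$ letters, it becomes a single *short* chunk.

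A chunk that is not short keeps at least $6D$ letters during its life. Hence a short chunk arises only when it is the whole word. At most $17D$ letters ever belong to one chunk. An event touches at most two chunks, so there are at most $4m/D=O(k)$ rebuilds. Each creates at most four chunks.

**Step 3: Pointers.** Place a pointer in the middle of each new chunk that is not short. Each half has at least $4D$ letters, so by Step 1 it has more than $D$ letters of each sign.

Initially and after each event, adjust the pointer as follows. While the letter to its right is $+$, move it right. Then, while the letter to its left is $-$, move it left. A letter inserted exactly at the pointer may be put on either side before this adjustment.

A $+$ on the left of the pointer never crosses it, and neither does a $-$ on its right. At least one of each survives the at most $D$ events in the chunk. Consequently the pointer stays inside its chunk, and after adjustment it separates a $+$ from a $-$. Each letter crosses it at most once.

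**Step 4: A planar graph.** The pointers divide the word into *blocks*. A block keeps its identity as long as it has the same two boundaries, each a pointer or an end of the word. A rebuild creates $O(1)$ blocks, so there are $O(k)$ blocks in the whole history. A block has at most $34D$ letters at any time. Since pointers separate opposite signs, *all letters of a cell lie in the same block*.

Form a multigraph on the blocks with two kinds of edges:

1. an edge whenever a letter passes from one block to another, through a pointer move or a rebuild;
2. for each event and each chunk with a pointer that it touches, an edge between the two blocks meeting at that pointer.

Every block has degree $O(D)$. Its creation and its end each contribute at most $34D$ edges, and each of its two pointers contributes at most $18D$.

The graph is planar. To see this, draw one row for each period between rebuilds, with the current blocks as a path. Between consecutive rows, join the two copies of each surviving block, and join old and new blocks that share a letter. These edges do not cross, because both rows divide the same word into consecutive segments. Now contract the copies of each block.

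The theorem of Lipton and Tarjan [12] states that a planar graph on $s$ vertices has a set of $O(\sqrt s)$ vertices whose removal leaves two parts, each of size at most $2s/3$, with no edge between them. By distributing the removed vertices, we can split any set of $s\ge2$ blocks into two sets of size at most $2s/3$, joined by $O(D\sqrt s)$ edges.

Splitting recursively gives a tree of depth $O(\log k)$ with single blocks at its leaves. Let $\partial S$ be the number of edges leaving a set $S$ of blocks. For every set $S$ in the tree, a geometric sum over its ancestors gives
$$\partial S=O(D\sqrt k)=O(m/\sqrt k).\tag{1}$$

**Step 5: Labels.** Each unit causes an event in one chunk. Assign the unit to the block immediately to the left of that chunk's pointer, or to the only block if the chunk is short. Label $S$ by the set $K(S)$ of units assigned to its blocks.

Within a step, the units act from left to right. By the rule for inserted letters, they never return to a chunk that they have left. The assigned block changes only when the chunk changes or a rebuild occurs, which happens $O(k)$ times in the step. At most $k$ steps have units, so $K(S)$ is simple.

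**Step 6: The error.** Let $\delta^S_t$ be the vector formed by the letters in blocks of $S$ at the end of step $t$, and put $W_t=Y_t+\delta^S_t$. By Step 4, each cell of $W_{t-1}$ agrees with $X_{t-1}$ or with $Y_{t-1}$. Hence, for a transfer,
$$F_t(W_{t-1})-F_t(Y_{t-1})=\delta^S_{t-1}+\chi\theta(e_j-e_i),$$
where $\chi=1$ if the letters of cell $i$ start the step in $S$, and $\chi=0$ otherwise. For a drain, omit $e_j$. Let $\kappa_t$ be the sum of the units of $K(S)$ in step $t$. It follows that
$$W_t=F_t(W_{t-1})+J_t+\kappa_t\tag{2}$$
holds, apart from errors with three possible causes.

- A letter enters or leaves $S$. This changes $\delta^S$ by one. If the letter is moved or drained later in the same step, the further error is at most two.
- A letter in $S$ cancels with a letter outside $S$. The error is one.
- A unit acts inside $S$ but is assigned outside it, or conversely. The error is one.

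Each occurrence has its own edge leaving $S$. So the errors in (2), summed over all steps, have norm at most $3\partial S$. The trajectory $X^{K(S)}$ satisfies (2) exactly, and Lemma 4(b) gives
$$\|X^{K(S)}_t-Y_t-\delta^S_t\|\le3\partial S\quad\text{for all }t.\tag{3}$$

At a leaf, $\|\delta^S_t\|\le34D$. At an inner node, $\delta^S_t=\delta^{S_1}_t+\delta^{S_2}_t$. Together with (1) and (3), these facts prove (a) and (b). ∎

## 6 Replay Algorithms

We first treat programs of slack zero and then programs with arbitrary drains. The *time tree* is the tree of depth $O(\log n)$ obtained by repeatedly splitting $[0,T]$ at a midpoint. Its leaves are single steps, which we evaluate directly. All nodes on one level are processed in parallel.

### 6.1 Programs Without Slack

**Lemma 8.** *$\mathsf{Solve}_0(m)$ reduces to $O(\log^2n)$ rounds of $\mathsf{Solve}_0(4Cm/\sqrt k)$.*

*Proof.* The *guesses* at time $t>0$ are the states $Z_t+\gamma$ with $\gamma$ sparse and $\|\gamma\|\le m$. There are $n^{O(k)}$ of them. The only guess at time $0$ is $X_0$. By Lemma 5, there is for every $t$ a guess $y_t$ with
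$$\|X_t-y_t\|\le2m,\qquad\|X_t-y_t\|_I\le2m/k.$$

For each node $[s,t]$ of the time tree and each guess at time $s$, we try to compute the trajectory from that guess on $[s,t]$. Let $\tau$ be the midpoint. Follow the stored trajectory on $[s,\tau]$, continue after time $\tau$ with a stored trajectory of the right child, and call $\mathsf{Stitch}$. We try all choices for the right child and keep any correct result.

We show by induction that this succeeds for the guess $y_s$. By Lemma 4, the trajectory from $y_s$ is at time $\tau$ within $2m$ of $X_\tau$, and within $2m/k$ in the interval norm. Its distances from $y_\tau$ are therefore at most $4m$ and $4m/k$. By Lemma 4 again, continuing with the trajectory from $y_\tau$ gives a $4m$-sketch with at most one jump. Lemma 6 applies, and all its calls have slack zero. At the root we obtain $X$. ∎

The first hint comes from scaling.

**Lemma 9.** *The trajectory of a program whose numbers have absolute value at most $2^\beta$ can be computed by $\beta+1$ successive calls to $\mathsf{Solve}((L+2)(T+1))$. If the program has slack zero, so do the programs in these calls.*

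*Proof.* Obtain $\Pi_j$ by dividing all bounds, offsets and start values by $2^j$, rounding towards zero. The trajectory of $\Pi_{\beta+1}$ is zero. Doubling the numbers of $\Pi_{j+1}$ doubles its trajectory, and the doubled numbers differ from those of $\Pi_j$ by at most one. So the start states differ by at most $L$, and corresponding steps differ by at most $L+2$ on any state. By Lemma 4(b), the doubled trajectory is a valid hint for $\Pi_j$. ∎

### 6.2 Programs With Drains

A drain can destroy closeness in the interval norm, so the proof of Lemma 8 does not apply. We first show that a good hint lets us replace the drains by drains of small total slack.

**Lemma 10.** *$\mathsf{Solve}(m)$ reduces to $O(\log^2n)$ rounds of $\mathsf{Run}(2m)$.*

*Proof.* We first prove a claim: given one trajectory $V$ of the steps and a state $x$ with $\|x-V_0\|\le2m$, the trajectory from $x$ can be found with $O(\log n)$ rounds of $\mathsf{Run}(2m)$.

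Freeze each drain by setting both of its bounds to the amount that it removes in $V$. The frozen steps have slack zero, and $V$ is a trajectory of them. Compute their trajectories $E^-$ and $E^+$ from $\min(x,V_0)$ and $\max(x,V_0)$. By Lemma 4,
$$E^-_t\le V_t\le E^+_t,\qquad\|E^+_t-E^-_t\|\le2m.$$
On a state above $V_{t-1}$, a true drain removes at least the frozen amount. Thus $F_t(E^+_{t-1})\le E^+_t$, and similarly $F_t(E^-_{t-1})\ge E^-_t$. By monotonicity, a true trajectory that lies between $E^-$ and $E^+$ at some time stays between them.

For each node $[s,t]$ of the time tree, we compute the true trajectories $U^-$ and $U^+$ from $E^-_s$ and $E^+_s$. Once they are known, the true trajectory on $[s,t]$ from *any* state between $E^-_s$ and $E^+_s$ takes one call, as follows.

Replace the bounds of each drain by the amounts that it removes in $U^-$ and in $U^+$. The required trajectory lies between $U^-$ and $U^+$. So each new interval $[\lambda,\mu]$ lies inside the old one and contains the amount that this trajectory loses, and the trajectory is unchanged. The coordinate sum of $U^+-U^-$ starts at no more than $2m$ and is never negative. It is preserved by transfers and drops by the new $\mu-\lambda$ at each drain. Hence the new slack is at most $2m$.

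To process a node, use this observation on its right child to extend the two trajectories of its left child. At the root, use it once more for $x$. This proves the claim.

Now take a hint $Z$, and replace $Z_0$ by $X_0$. For each node $[s,t]$, compute the trajectory from $Z_s$. At the midpoint $\tau$, it is within $m$ of $X_\tau$ by Lemma 4(b), and so within $2m$ of $Z_\tau$. The claim, with the right child's trajectory as $V$, extends it to time $t$. ∎

Next, small slack lets us guess the approximate effect of all drains.

**Lemma 11.** *$\mathsf{Run}(c)$ reduces to two rounds of $\mathsf{Run}(c/k)$ and $O(\log k)$ rounds of $\mathsf{Solve}(3Cc/\sqrt k)$.*

*Proof.* Put $t_0=0$. Let $t_j$ be the first step at which the slack accumulated after $t_{j-1}$ exceeds $c/k$. This defines $t_1,\dots,t_r$ with $r<k$, and we put $t_{r+1}=T+1$.

For $1\le j\le r$, let $P_j$ be the composition of the steps in $(t_{j-1},t_j]$, and let $c_j$ be their slack. Let $Q_j$ be the same composition with $\mu$ replaced by $\lambda$ in every drain. By Lemma 4(b),
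$$\|P_j(x)-Q_j(x)\|\le c_j\quad\text{for every state }x.\tag{4}$$

Apply Lemma 5 to $\eta_j=X_{t_j}-Q_j(X_{t_{j-1}})$. It gives a sparse $\gamma_j$ with $\|\gamma_j\|\le c_j$ and $\|\eta_j-\gamma_j\|_I\le2c_j/k$. We try all $n^{O(k^2)}$ possible tuples $(\gamma_1,\dots,\gamma_r)$ in parallel, and follow this one.

Define $y_0=X_0$ and $y_j=Q_j(y_{j-1})+\gamma_j$. These states lie on the trajectory of one program of slack zero, so one call finds them all. Since $Q_j$ does not increase distances in the interval norm, induction gives $\|X_{t_j}-y_j\|_I\le2c/k$.

For $t_j\le t<t_{j+1}$, let $Y_t$ be the true trajectory from $y_j$. Each of these pieces has slack at most $c/k$, so a second round computes $Y$. By Lemma 4(c), $\|X_t-Y_t\|_I\le3c/k$ for all $t$. The only jumps of $Y$ are
$$J_{t_j}=Q_j(y_{j-1})+\gamma_j-P_j(y_{j-1}),$$
and (4) gives $\|J_{t_j}\|\le2c_j$. Thus $Y$ is a $3c$-sketch, and Lemma 6 finishes the computation. ∎

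### 6.3 Combining the Reductions

*Proof of Theorem 3.* We may assume that $6C/\sqrt k\le k^{-1/3}$. Lemmas 3, 9 and 10 reduce the replay to $O(b\log^2n)$ rounds of $\mathsf{Run}(n^{O(1)})$.

Lemmas 11 and 10 reduce $\mathsf{Run}(c)$ to $O(\log^3n)$ rounds of $\mathsf{Run}(c/k^{1/3})$. After $\ell=O(\log n/\log k)$ nested reductions the slack is less than one, and hence zero.

Each remaining call is reduced by Lemma 9 to $\mathsf{Solve}_0(n^{O(1)})$. After $O(\ell)$ nested applications of Lemma 8, the error of the hint is less than one, so the hint is the answer.

Along calls whose promises hold, a reduction increases the largest number by a factor of at most $n^{O(1)}$. Words of $O(b+\log^2n)$ bits therefore suffice throughout. This also bounds the number of calls in the second use of Lemma 9.

Multiplying over the levels gives circuits of
$$\text{depth }\ b^2k^2(\log n)^{O(\log n/\log k)}\qquad\text{and size }\ 2^{O(k^2\log^2n)}.$$
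They are uniform: a gate is named by the round and the call at each level of the recursion, together with its position in the work between rounds.

For (a), take $k=\lceil(\log n)^{a/\varepsilon}\rceil$ with $a$ a sufficiently large constant. For (b), take $k=2^{\lceil\sqrt{\log n\log\log n}\rceil}$ and evaluate the circuit in small space as in Section 2.2. ∎

**Remark.** After Lemma 3, the proof applies to arbitrary programs. On two adjacent bits, a transfer from $i$ to $j$ followed by one from $j$ to $i$, both with bounds $(0,1)$, leaves their OR in cell $i$ and their AND in cell $j$. So comparator circuits of size $n$ whose gates join adjacent wires, in either orientation, can be evaluated in space $2^{O(\sqrt{\log n\log\log n})}$.

## 7 Automated Checkers

A claimed matching determines a claimed set of resident orders at every moment. All instructions can therefore be checked at once.

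*Proof of Theorem 4.* Consider an order $\omega'$ and an earlier order $\omega$ on the opposite side. Define $\mathsf{res}(\omega,\omega')=0$ if $\omega$ is deleted between the two arrivals. Otherwise, let $\mathsf{res}(\omega,\omega')$ be $\mathsf{qty}(\omega)$ minus the quantity that the log has $\omega$ trade with orders arriving before $\omega'$.

The checker requires the logged quantity between $\omega$ and $\omega'$ to be zero if they are not tradable, and otherwise to be
$$\mathsf{clamp}\Big(\mathsf{qty}(\omega')-\sum_{\omega''\succ\omega}\mathsf{res}(\omega'',\omega'),\ 0,\ \mathsf{res}(\omega,\omega')\Big).$$
The sum is over orders that arrive before $\omega'$.

Suppose that the log is correct on all pairs of orders preceding $\omega'$. Then $\mathsf{res}$ gives the true resident quantities, and the formula gives exactly the trades of $\omega'$ on arrival. By induction, the checker accepts the true matching and no other. It uses a constant number of layers of comparisons and iterated sums, so it is in uniform $\mathsf{TC}^0$.

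A call auction must output a matching of largest volume at a single price, in which an order trades only if all more competitive orders trade completely [6]. Its volume $V$ is the maximum, over limit prices $p$, of the smaller of the demand and the supply at $p$. Each order $\omega$ then trades
$$\mathsf{clamp}\Big(V-\sum_{\omega''\succ\omega}\mathsf{qty}(\omega''),\ 0,\ \mathsf{qty}(\omega)\Big).$$
These totals are again computable in uniform $\mathsf{TC}^0$. ∎

Theorems 1 and 4 indicate what an exchange should report. In a call auction, the total traded quantity of each order can be audited in constant threshold depth. In a continuous auction with long quantities, auditing the same data is P-complete. Reporting the counterparties brings the audit back to constant threshold depth.
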